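# On the sensitivity to noise of marginal mean field glassy dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franz and Mézard derive the mean field dynamics of a particle in a long range random potential by assuming that the response of one component to the noise on another is small. We ask whether this can hold uniformly in time. We prove that at fixed times and large $N$ the mean square response obeys a closed ladder equation. We then study this equation with coefficients given by the marginal asymptotic solution of the spin glass phase. That the dynamics reaches this solution is their finding, which we assume. Although the mean response decays, the mean square response grows exponentially whenever the breakpoint $u_1$ of the Parisi function exceeds a universal number $\lambda_*\simeq0.205$, fixed by the fractional Hardy inequality. The number of unstable directions is infinite above $\lambda_*$ and finite below it. For $u_1\le1/11$ there is none, and the mean square response tends to zero. We also prove, in the sense of regular variation, the mode coupling law for the relaxation exponent.

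## 1. Introduction

Franz and Mézard [1] studied the off equilibrium dynamics of a particle in an $N$ dimensional random potential. In the spin glass phase they found an aging regime together with an asymptotic one. The latter is time homogeneous and coincides with the marginally stable solution of Kinzelbach and Horner [2]. Their cavity derivation treats an added component by linear response, and takes $\delta\phi_\alpha(t)/\delta\eta_\beta(s)$ to be small for $\alpha\ne\beta$. They ask whether these assumptions can be derived. Since the equations are used at large times, one also wants to know how the smallness depends on $t-s$.

The dynamical equations only involve the trace of the response matrix. The size of its entries is governed by the separation of two nearby trajectories subject to the same noise, that is, by damage spreading (see [3] for recent work). Heerema and Ritort [4] studied damage spreading in mode coupling equations and found a transition above the glass temperature. For random neural networks, Sompolinsky, Crisanti and Sommers [5] reduced the growth of a perturbation to a bound state problem, and we borrow this idea. We know of no earlier criterion for marginal states.

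In a marginal state the bound state problem is scale invariant at large times: its kinetic and potential terms decay with the same exponent. The outcome then depends on a comparison with the sharp constant of a Hardy inequality, as in the Efimov effect [6].

We prove three things.

1. At fixed times the mean square of the entries of the response matrix is $K/N$, where $K$ solves a ladder equation as $N\to\infty$.
2. The marginal solution relaxes with an exponent $a$ given by $\Gamma(1-a)^2/\Gamma(1-2a)=u_1$. This relation is well known [2, 7, 8], but the derivations known to us presuppose a power law.
3. On the marginal solution, $K$ grows exponentially for $u_1>\lambda_*$ and decays for $u_1\le1/11$.

Thus, if the asymptotic regime is the one found in [1], the smallness assumption cannot be made uniform in time when $u_1>\lambda_*$. We do not decide whether $K$ grows for $1/11<u_1\le\lambda_*$.

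Section 2 defines the model. Section 3 recalls the asymptotic solution and states the theorems. The relaxation exponent is obtained in sect. 4 and the bound state problem in sect. 5. Section 6 locates the threshold and sect. 7 treats low temperatures. The ladder equation is derived in the appendix.

## 2. The model

The position $\phi\in\mathbb R^N$ evolves by

$$\dot\phi=-\mu\phi-\nabla V(\phi)+\eta,\qquad \langle\eta_\alpha(t)\eta_\beta(s)\rangle=2T\delta_{\alpha\beta}\delta(t-s).$$

The potential is centred and Gaussian, with

$$\overline{(V(\phi)-V(\phi'))^2}=2N\Big[f\Big(\frac{|\phi-\phi'|^2}{N}\Big)-f(0)\Big],\qquad f(b)=\frac{(\theta+b)^{1-\gamma}}{2(1-\gamma)} .$$

We take $\mu,\theta,T>0$ and $0<\gamma<1$. The initial point is independent of $V$ and $\eta$, and $|\phi(0)|^2/N$ is bounded.

The response matrix $J_{\alpha\beta}(t,s)=\delta\phi_\alpha(t)/\delta\eta_\beta(s)$ solves

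$$\partial_tJ=-\big(\mu+\nabla^2V(\phi(t))\big)J,\qquad J(s,s)=1.$$

Given a waiting time $t_w$, put

$$b_N(t,s)=\frac{|\phi(t)-\phi(s)|^2}{N},\qquad r_N(t,s)=\frac1N\,{\rm tr}\,J(t,s),$$

$$K_N(t,t')=\frac1N\sum_{\alpha\beta}J_{\alpha\beta}(t,t_w)J_{\alpha\beta}(t',t_w).$$

The entries of $J(t,t_w)$ have mean square $K_N(t,t)/N$. Equivalently, $K_N(t,t)$ is the mean amplification of the squared length of an infinitesimal kick, given at time $t_w$ in a random direction.

**Proposition 1.** *As $N\to\infty$,*

$$K_N(t,t')=r_N(t,t_w)r_N(t',t_w)-4\int_{t_w}^t\!ds\int_{t_w}^{t'}\!ds'\,r_N(t,s)\,r_N(t',s')\,f''(b_N(s,s'))\,K_N(s,s')+o(1) \tag{1}$$

*in probability, uniformly for $t,t'\ge t_w$ in bounded intervals.*

The proof is in Appendix A.

## 3. The asymptotic regime

In the spin glass phase $T<T_c$, the asymptotic solution of [1, 2] is defined by $r_{as}=b_{as}'/2T$, $b_{as}(0)=0$, $r_{as}(0)=1$ and

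$$r_{as}'=\Big(-\frac{2T}{b_m}+\int_0^\infty m_{as}\Big)r_{as}-m_{as}*r_{as},\qquad m_{as}=4f''(b_{as})\,r_{as}. \tag{2}$$

Here $*$ is convolution over $[0,t]$. The plateau $b_m=b_{as}(\infty)$ is fixed by marginality. In terms of $y=b_m/(\theta+b_m)$, this condition and the breakpoint of the static order parameter read

$$T=\sqrt{\gamma/2}\;\,y\,\Big(\frac{\theta}{1-y}\Big)^{(1-\gamma)/2},\qquad u_1=\frac{(1+\gamma)\,y}{2}. \tag{3}$$

So $u_1$ increases with $T$, vanishes as $T\to0$, and does not depend on $\mu$.

We measure time in units of $t_0=b_m/2T$, and set

$$\psi(t)=1-b_{as}(t_0t)/b_m,\qquad r(t)=r_{as}(t_0t)=-\psi'(t).$$

One integration turns (2) into the mode coupling equation

$$\psi=r+k*r,\qquad k=F(\psi),\qquad \psi(0)=1, \tag{4}$$

with

$$F(x)=\frac{(1-yx)^{-\gamma}-1}{\gamma y}. \tag{5}$$

Extend $\psi$ and $k$ to even functions, and let $\Sigma(t)=F'(\psi(t))$. One has $\Sigma=-4t_0^2f''(b_{as})$. The ladder equation of the asymptotic regime is therefore

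$$K(t,t')=r(t)r(t')+\int_0^t\!ds\int_0^{t'}\!ds'\,r(t-s)\,r(t'-s')\,\Sigma(s-s')\,K(s,s'). \tag{6}$$

This Volterra equation has a unique locally bounded solution, given by its iteration series.

Suppose that, as $N\to\infty$ and then $t_w\to\infty$, the functions $b_N$ and $r_N$ at times $t_w+O(1)$ converge to $b_{as}$ and $r_{as}$, locally uniformly and in probability. Then Proposition 1 and Gronwall's lemma give

$$K_N(t_w+t_0t,\;t_w+t_0t')\to K(t,t')$$

in the same limit. The supposition is supported numerically in [1], and we do not prove it. It serves only to interpret $K$. The theorems below concern (4) and (6), and do not depend on it.

Most of the analysis applies to a general kernel. Call

$$F(x)=x+\lambda x^2+\sum_{n\ge3}F_nx^n$$

*marginal* if $0<\lambda<1$, all $F_n\ge0$, the radius of convergence exceeds 1, and $(1-x)F(x)<x$ on $(0,1]$.

For (5) we have $\lambda=u_1$. The ratio of consecutive coefficients is $y(\gamma+n)/(n+1)$, which lies in $[\lambda,y]$. Hence, on $[0,1]$,

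$$\frac{x}{1-\lambda x}\le F(x)\le x+\frac{\lambda x^2}{1-yx}\le\frac{x}{1-yx}, \tag{7}$$

so (5) is marginal.

We use a theorem of Götze and Sjögren [9]. For a kernel with nonnegative Taylor coefficients and radius of convergence larger than 1, equation (4) has a unique solution, and this solution is completely monotone:

$$\psi(t)=\int e^{-\sigma t}\rho(d\sigma),\qquad t\ge0,$$

with $\rho$ a probability measure. The limit $\ell=\psi(\infty)$ obeys $\ell=(1-\ell)F(\ell)$, so $\ell=0$ for a marginal kernel. Thus $r$ is a probability density, and $\psi$ is log-convex on $[0,\infty)$.

**Theorem 1.** *For every marginal kernel and every $L>0$,*

$$\lim_{t\to\infty}\frac{\psi(Lt)}{\psi(t)}=L^{-a},$$

*where $a\in(0,\frac12)$ is the unique root of*

$$\lambda(a):=\frac{\Gamma(1-a)^2}{\Gamma(1-2a)}=\lambda .$$

To state the main result, introduce the even probability density

$$P(t)=\int_0^\infty r(|t|+s)\,r(s)\,ds,$$

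and write $Pv$ for the convolution of $P$ with $v$ on $\mathbb R$. Define on $L^2(\mathbb R)$ the quadratic form

$$\mathcal Q(v)=\int\frac{v^2}{\Sigma}-\langle v,Pv\rangle. \tag{8}$$

The *number of unstable directions* is the supremum of the dimensions of the subspaces on which $\mathcal Q$ is negative definite.

We show in sect. 6 that the equation

$$D(a):=\frac{2^{-a}}{\sqrt\pi}\,\cos\frac{\pi a}{2}\;\Gamma\Big(\frac12-a\Big)\,\frac{\Gamma(\frac{1+a}4)^2}{\Gamma(\frac{1-a}4)^2}=1 \tag{9}$$

has exactly one root $a_*$ in $(0,\frac12)$. Put $\lambda_*=\lambda(a_*)$. Numerically $a_*\simeq0.464$ and $\lambda_*\simeq0.205$.

**Theorem 2.** *For every marginal kernel the limit*

$$\Lambda=\lim_{t\to\infty}\frac1{2t}\log K(t,t)$$

*exists and is nonnegative. It is positive if and only if there is an unstable direction. Moreover:*

*(a) If $\lambda>\lambda_*$, there are infinitely many unstable directions. In particular $\Lambda>0$.*

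*(b) If $\lambda<\lambda_*$, there are finitely many.*

*(c) For the kernel (5) with $u_1\le1/11$, there is none. In that case $\int_0^\infty K(t,t)\,dt<\infty$ and $K(t,t)\to0$.*

For the parameters used in [1], namely $\gamma=1/2$, $\theta=5$ and $\mu=1/8$, one has $T_c\simeq0.658$. By (3), case (a) holds from $T\simeq0.222$ up to $T_c$, and case (c) holds up to $T\simeq0.093$. The main runs of [1], at $T=0.5$, belong to case (a). Those at $T=0.2$ lie in the interval that we leave undecided.

## 4. The relaxation exponent

We prove Theorem 1. For a smooth decreasing function $g$ on $(0,\infty)$, with $|g'(s)|=O(s^{-1-z})$ at the origin for some $z<1$, put

$$\begin{aligned}Q[g](t)&=\iint_{u,v<t<u+v}g'(u)g'(v)\,du\,dv\\&=\int_0^t|g'(t-s)|\,\big(g(s)-g(t)\big)\,ds\\&=g(t)^2-g(t/2)^2+2\int_0^{t/2}|g'(t-s)|\,g(s)\,ds .\end{aligned} \tag{10}$$

The last line equals $g^2-(g*g)'$. In particular

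$$Q[t^{-z}]=(1-\lambda(z))\,t^{-2z},\qquad 0<z<1.$$

The first line comes from a symmetric bilinear form. So if $g_1(t)=g_2(t)$,

$$Q[g_2](t)-Q[g_1](t)=\int_0^t|g_1'+g_2'|(t-s)\,(g_2-g_1)(s)\,ds. \tag{11}$$

This is a comparison principle. Applied to two powers at $t=1$, it shows that $\lambda(z)$ is strictly decreasing on $(0,1)$. Since $\lambda(0)=1$ and $\lambda(\frac12)=0$, the exponent $a$ is well defined.

**The equation at large times.** Put $n=k-\psi$. Equation (4) can be written

$$Q[\psi]+r+R=\psi-(1-\psi)F(\psi)=(1-\lambda)\psi^2+O(\psi^3), \tag{12}$$

where

$$R(t)=\int_0^tr(t-s)\,\big(n(s)-n(t)\big)\,ds\ge0 .$$

Let $z=t\,r(t)/\psi(t)$. By log-convexity $r/\psi$ decreases, so for $u<t$

$$r(u)\ge\psi(t)\,\frac zt\,e^{z(t-u)/t}.$$

Inserting this in the first line of (10) gives $Q[\psi]\ge\psi^2\,[1-(1-z)e^z]$. By (12), $(1-z)e^z\ge\lambda-o(1)$.

Hence $z\le z_0$ at large times, for some $z_0<1$, and $t^{z_0}\psi$ is eventually nondecreasing. For large $t$ it follows that

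$$\psi(t/2)\le2\psi(t),\qquad t\psi(t)\to\infty,\qquad \int_0^t\psi\le C\,t\,\psi(t). \tag{13}$$

Now $r\le\psi/t=o(\psi^2)$. In $R$, the range $s>t/2$ contributes at most $C\psi(t/2)\,Q[\psi]=O(\psi^3)$. The range $s<t/2$ contributes at most $r(t/2)\int_0^tn$. This is $o(\psi^2)$ by (13), because $n/\psi\to0$ and $\int_0^\infty\psi=\infty$. Therefore

$$Q[\psi]/\psi^2\to1-\lambda. \tag{14}$$

**The limit profiles.** Let $\mathcal S$ be the set of completely monotone functions on $(0,\infty)$ satisfying

$$g(1)=1,\qquad -tg'\le z_0\,g,\qquad Q[g]=(1-\lambda)g^2 .$$

These functions are analytic. They are not constant, so $g'<0$.

A locally bounded family of completely monotone functions is precompact for locally uniform convergence, together with derivatives. The last line of (10) passes to such limits, since $g(s)\le s^{-z_0}$ for $s\le1$. So $\mathcal S$ is compact. It is also invariant under $g\mapsto g(L\,\cdot)/g(L)$.

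Likewise the family $\psi(L\,\cdot)/\psi(L)$ is precompact as $L\to\infty$. By (13), its integral over $(0,\varepsilon)$ is eventually at most $C\varepsilon^{1-z_0}$. By (14), all its limit points lie in $\mathcal S$. It remains to show that $\mathcal S=\{t^{-a}\}$.

We use a sliding argument in the spirit of [10]. Fix $L>1$, and let $g$ maximize $g(L)$ over $\mathcal S$. Write the maximum as $L^{-z}$, with $0<z\le z_0$. By invariance,

$$g(Lt)\le L^{-z}g(t)\quad\text{for all }t,$$

with equality at $t=1$. Both sides solve $Q[g]=(1-\lambda)g^2$. By (11) they agree on $(0,1]$, and by analyticity they agree everywhere.

So $t^zg(t)$ is periodic in $\log t$, and attains its maximum and its minimum. At these two points, compare $g$ with the multiple of $t^{-z}$ that touches it. Equation (11) gives $1-\lambda\le1-\lambda(z)$ at the maximum, and the reverse inequality at the minimum. Hence $z=a$.

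The same argument applies to the minimum of $g(L)$ over $\mathcal S$. Thus $g(L)=L^{-a}$ for all $g\in\mathcal S$ and $L>1$, and by invariance for all $L>0$. ∎

## 5. The growth rate as a bound state problem

We prove the first part of Theorem 2.

For $\kappa\ge0$, define $P_\kappa$ like $P$, with $e^{-\kappa t}r(t)$ in place of $r(t)$. Let

$$B_\kappa=\Sigma^{1/2}P_\kappa\Sigma^{1/2},\qquad \Theta(\kappa)=\|B_\kappa\|_{L^2\to L^2}.$$

The operator $B_\kappa$ is self-adjoint and nonnegative. Its kernel is positive and strictly decreasing in $\kappa$. So $\Theta$ is nonincreasing. It is also continuous, and tends to zero at infinity. By (8), an unstable direction exists exactly when $\Theta(0)>1$.

Since $\Sigma\to1$ at infinity, $B_\kappa-P_\kappa$ is compact. For $\kappa>0$ we have $\|P_\kappa\|<1$. So if $\kappa>0$ and $\Theta(\kappa)\ge1$, then $\Theta(\kappa)$ is an eigenvalue, with a nonnegative eigenfunction. Testing with this eigenfunction gives $\Theta(\kappa')>\Theta(\kappa)$ for $\kappa'<\kappa$.

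Let $\kappa_0$ be the root of $\Theta=1$ if $\Theta(0)>1$, and let $\kappa_0=0$ otherwise. Then $\Theta>1$ on $[0,\kappa_0)$ and $\Theta<1$ on $(\kappa_0,\infty)$. We show that $\Lambda=\kappa_0$.

**Upper bound.** All terms of the iteration series of (6) are nonnegative. Multiply them by $e^{-\kappa(t+t')}$ and integrate at fixed $t-t'$. With $w=\Sigma^{1/2}P_\kappa\in L^2$, this gives

$$\int_0^\infty e^{-2\kappa t}K(t,t)\,dt=\sum_{n\ge0}\big[(P_\kappa\Sigma)^nP_\kappa\big](0)=P_\kappa(0)+\sum_{n\ge0}\langle w,B_\kappa^nw\rangle. \tag{15}$$

The sum is finite for $\kappa>\kappa_0$.

The function $\Sigma$ is a mixture of the functions $e^{-\sigma|t|}$, so it is positive definite. By Schur's product theorem, so is the kernel $K$. Hence $2K(s,s')\le K(s,s)+K(s',s')$, and (6) yields

$$K(t,t)\le r(t)^2+\Sigma(0)\int_0^tr(t-s)\,K(s,s)\,ds. \tag{16}$$

Since $r\le1$, equations (15) and (16) give $K(t,t)=O(e^{2\kappa t})$ for every $\kappa>\kappa_0$.

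**Lower bound.** We have $K(t,t)\ge r(t)^2$ and $r(t)\ge(\psi(t)-\psi(2t))/t$. By Theorem 1 this decays only algebraically, which settles the case $\kappa_0=0$.

Now let $0\le\kappa<\kappa_0$. Truncate $r$ to $[0,L]$, and call $P_\kappa^L$ the resulting kernel. For large $L$, the restriction of $\Sigma^{1/2}P^L_\kappa\Sigma^{1/2}$ to $[-L,L]$ has norm larger than 1. Its Perron eigenfunction, divided by $\Sigma^{1/2}$, is a function $v$ that is continuous and positive on $[-L,L]$. Extended by zero, it satisfies $v\le P_\kappa^L(\Sigma v)$ on $\mathbb R$.

Put

$$K_-(t,t')=\varepsilon\, e^{\kappa(t+t')}v(t-t').$$

If $t,t'\ge L$, then $K_-$ is at most the integral term of (6) evaluated on $K_-$. Otherwise $K_-$ vanishes unless $t,t'\le2L$, and there $K_-\le r(t)r(t')$ for small $\varepsilon$. So $K_-$ is a subsolution of (6), and iteration gives $K\ge K_-$. In particular $K(t,t)\ge\varepsilon v(0)e^{2\kappa t}$. ∎

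## 6. The threshold

We prove (a) and (b). Since $P$ is a probability density,

$$\mathcal Q(v)=\int_0^\infty P(x)\,\|v(\cdot+x)-v\|_2^2\,dx-\int\Big(1-\frac1\Sigma\Big)v^2 . \tag{17}$$

**The scaling limit.** At large times $1-1/\Sigma\sim2\lambda\psi$. For $t\ge0$, the tail of $P$ is

$$\bar P(t)=\int_t^\infty P=\int_0^\infty r(s)\,\psi(t+s)\,ds\le\psi(t). \tag{18}$$

By Theorem 1 and dominated convergence, $\bar P\sim\psi$. As $P$ is decreasing on $[0,\infty)$, the monotone density theorem gives $P(t)\sim a\psi(t)/t$.

Let $j$ be locally integrable on $(0,\infty)$, of order $x^2$ at zero, and bounded at infinity. Then

$$\lim_{L\to\infty}\frac{L}{\psi(L)}\int_0^\infty P(Lx)\,j(x)\,dx=a\int_0^\infty x^{-1-a}j(x)\,dx. \tag{19}$$

Indeed, the weights converge uniformly on compact sets. The range $x>M$ contributes $O(\bar P(LM)/\psi(L))$, which is $O(M^{-a})$ in the limit. The range $x<\varepsilon$ contributes at most $C\int_0^\varepsilon x\,\psi(Lx)\,dx/\psi(L)$, which is $O(\varepsilon)$ by (13).

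For $v\in C_c^\infty(\mathbb R\setminus\{0\})$, equations (17) and (19) give

$$\frac{\mathcal Q(v(\cdot/L))}{L\,\psi(L)}\ \longrightarrow\ \mathcal Q_\infty(v):=\mathcal E(v)-2\lambda\int\frac{v^2}{|t|^a}, \tag{20}$$

where

$$\mathcal E(v)=a\int_0^\infty x^{-1-a}\,\|v(\cdot+x)-v\|_2^2\,dx .$$

The form $\mathcal E$ has Fourier symbol $2\Gamma(1-a)\cos(\pi a/2)\,|\omega|^a$.

We need the sharp fractional Hardy inequality [11, 12]. In our normalization it states that, for $0<a<1$, the infimum of $\mathcal E(v)/\int|t|^{-a}v^2$ over nonzero $v\in C_c^\infty(\mathbb R\setminus\{0\})$ is

$$\mathcal H(a)=2\,\Gamma(1-a)\cos\frac{\pi a}2\cdot2^a\,\frac{\Gamma(\frac{1+a}4)^2}{\Gamma(\frac{1-a}4)^2}.$$

The associated ground state is $|t|^{-\nu}$ with $\nu=(1-a)/2$, in the sense that

$$a\int_0^\infty x^{-1-a}\big(2-(1+x)^{-\nu}-|1-x|^{-\nu}\big)\,dx=\mathcal H(a). \tag{21}$$

**Comparison of the constants.** By the duplication formula, $\mathcal H(a)/(2\lambda(a))$ is the function $D(a)$ of (9).

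Put $S_n=\sum_{j\ge0}(2j+1)^{-n}$. The Taylor series of $\log\Gamma$ and of $\log\cos$ give, for $0\le a<\frac12$,

$$\log D(a)=-\Big(\frac\pi2+2\log2\Big)a+\sum_{n\ge2}d_n\frac{a^n}{n},$$

where

$$d_n=(2^n-2)S_n\quad(n\text{ even}),\qquad d_n=2^nS_n-4\sum_{j\ge0}(4j+1)^{-n}\quad(n\text{ odd}).$$

All $d_n$ are positive. So $\log D$ is strictly convex, starts from zero with negative slope, and diverges at $a=\frac12$. It therefore has a single zero $a_*$ in $(0,\frac12)$. Since $\lambda(a)$ decreases, $2\lambda-\mathcal H(a)$ has the sign of $\lambda-\lambda_*$.

**Proof of (a).** If $\lambda>\lambda_*$, there is $v\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\mathcal Q_\infty(v)=-1$. Given $n$, consider the dilates

$$v_i(t)=M^{-i\nu}\,v(t/M^i),\qquad i=1,\dots,n.$$

Each has $\mathcal Q_\infty(v_i)=-1$. For large $M$ their supports are disjoint, and the cross terms are

$$-a\iint\frac{v_i(t)\,v_j(s)}{|t-s|^{1+a}}\,dt\,ds=O(M^{-(1+a)/2}).$$

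So $\mathcal Q_\infty$ is negative definite on their span. By (20), $\mathcal Q$ is negative definite on the dilate of this span by a large $L$. As $n$ is arbitrary, (a) follows. ∎

**Proof of (b).** For any positive function $h$,

$$2|v(t)v(s)|\le v(t)^2\frac{h(s)}{h(t)}+v(s)^2\frac{h(t)}{h(s)} .$$

Integrating against $P(t-s)$ gives

$$\mathcal Q(v)\ge\int\Big(\frac1\Sigma-\frac{Ph}{h}\Big)v^2. \tag{22}$$

Take $h=|t|^{-\nu}$. By (19) and (21), $1-Ph/h\sim\mathcal H(a)\,\psi$ at infinity. If $\lambda<\lambda_*$, there are thus $L,\delta>0$ such that $\mathcal Q(v)\ge\delta\int\psi v^2$ whenever $v$ vanishes on $[-L,L]$.

For general $v$, let $v_1$ be its restriction to $[-L,L]$, and let $v_2=v-v_1$. For some $\delta'>0$,

$$\mathcal Q(v)\ge\delta'\int\psi v^2-\langle v_1,Pv_1\rangle-2\langle v_1,Pv_2\rangle .$$

In the variable $w=\psi^{1/2}v$, the last two terms have a kernel bounded by

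$$2\cdot\mathbf 1_{|t|\le L}\,\frac{P(t-s)}{\sqrt{\psi(t)\psi(s)}} .$$

This is square integrable, because $P(s)=O(\psi(s)/|s|)$. So $\mathcal Q$ is bounded below by $\delta'\|w\|^2$ plus a compact form in $w$. It is therefore nonnegative on a subspace of finite codimension. ∎

## 7. Low temperatures

The preceding argument does not exclude bound states at times of order one. To prove (c) we need a supersolution valid at all times. We take the square root of a function on which the action of $P$ is known exactly, a standard device for Hardy inequalities [13].

**An identity.** For $t\ge0$,

$$(Pk)(t)=\iint r(u)\,r(v)\,k(t+v-u)\,du\,dv .$$

We use $k*r=\psi-r$. The region $u<t+v$ gives

$$\int_0^\infty r(v)\,(\psi-r)(t+v)\,dv=\bar P-P.$$

The region $u>t+v$ gives

$$\int_0^\infty r(t+s)\,(\psi-r)(s)\,ds=\psi-\bar P-P.$$

Therefore $Pk=\psi-2P$.

Take $h=\sqrt k$, and use $\sqrt x=\frac12(1+x)-\frac12(1-\sqrt x)^2$. This gives

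$$\frac{Ph}{h}(t)=1-\frac12\Big(1-\frac\psi k\Big)-\frac Pk-\frac12\int P(t-s)\Big(1-\sqrt{\frac{k(s)}{k(t)}}\Big)^2ds. \tag{23}$$

**The last term.** The ratio $F(x)/x$ is increasing. By (18) and log-convexity, $\bar P/\psi$ is nondecreasing. So for $s\ge t\ge0$,

$$\frac{k(s)}{k(t)}\le\frac{\psi(s)}{\psi(t)}\le\frac{\bar P(s)}{\bar P(t)}\le1 .$$

Also $P$ is convex on $[0,\infty)$, so $P(s-t)+P(s+t)\ge2P(s)$. Keeping only $|s|>t$, we find that the last term subtracted in (23) is at least

$$\int_t^\infty P(s)\Big(1-\sqrt{\frac{\bar P(s)}{\bar P(t)}}\Big)^2ds=\bar P(t)\int_0^1(1-\sqrt x)^2dx=\frac{\bar P(t)}6. \tag{24}$$

**Comparison with $\psi$.** Now take the kernel (5) with $\lambda=u_1\le1/11$. Since $y\le2\lambda$, inequality (7) and Bernoulli's inequality give

$$k\le\tfrac{10}9\,\psi,\qquad 1-\frac\psi k\ge\lambda\psi,\qquad \frac1\Sigma=(1-y\psi)^{1+\gamma}\ge1-2\lambda\psi. \tag{25}$$

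Denote Laplace transforms by a hat, and put $G=1-\hat r(\sigma)=\sigma\hat\psi(\sigma)$. By (4) and (25),

$$\sigma\hat r=G-\hat r\,\sigma\hat k\ge G-\tfrac{10}9\,G(1-G).$$

Hence, for all $\sigma>0$,

$$(1+5\sigma)\,\hat r\ge1-\tfrac{14}9G+\tfrac{50}9G^2\ge1-\tfrac{49}{450}>\tfrac89 .$$

The spectral representation of $\psi$ then gives

$$\bar P(t)+5P(t)=\int e^{-\sigma t}\,(1+5\sigma)\,\hat r(\sigma)\,\rho(d\sigma)\ge\tfrac89\,\psi(t). \tag{26}$$

**Proof of (c).** Combining (23)–(26),

$$\frac{Ph}h\le1-\Big(\frac\lambda2+\frac4{27}\Big)\psi-\Big(\frac1k-\frac56\Big)P\le\frac1\Sigma-c\,\frac Ph$$

for some $c>0$. In the last step we used $\frac32\lambda\le\frac3{22}<\frac4{27}$. We also used that $\sqrt k\,(1/k-5/6)$ is bounded below by a positive constant for $k\le10/9$.

By (22), $\mathcal Q\ge0$, so there is no unstable direction.

Moreover $g=h/\Sigma$ satisfies $g\ge cP+P(\Sigma g)$. Iterating,

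$$\sum_{n\ge0}(P\Sigma)^nP\le g/c.$$

By (15) at $\kappa=0$, the function $K(t,t)$ is integrable. Since $r$ is bounded and tends to zero, (16) gives $K(t,t)\to0$. ∎

## Conclusions

The off diagonal responses are of order $N^{-1/2}$ in mean square at any fixed time, as the cavity derivation of [1] requires. On the marginal asymptotic solution, the coefficient stays bounded in time for $u_1\le1/11$, and grows exponentially for $u_1>\lambda_*$. The mean response decays algebraically in both cases. For the parameters of [1], the asymptotic regime therefore changes character at least once inside the spin glass phase, and it is the colder states that are insensitive to a kick.

The number $\lambda_*$ is the exact threshold for infinitely many unstable directions, and it is the same for every marginal kernel. We expect that for the kernel (5) it is also the exact threshold for $\Lambda>0$. This would require excluding finitely many bound states for $1/11<u_1\le\lambda_*$, which we have not done.

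Our limits are taken in the order $N\to\infty$, $t_w\to\infty$, $t\to\infty$. We make no statement on Lyapunov exponents at fixed $N$, or on time differences in the aging regime. Nor does the growth of $K$ invalidate the equations for the correlation and the mean response. It limits the time over which linear response can be used trajectory by trajectory.

## Appendix A

We prove Proposition 1 by discretizing time and conditioning on the trajectory, in the manner of [14]. Constants may depend on the time horizon, but not on $N$.

**Reduction to discrete time.** For $j=1,2,3$ and unit vectors $e_1,\dots,e_j$, the variable $\nabla^jV(x)[e_1,\dots,e_j]$ has standard deviation $O(N^{(1-j)/2})$. It is Lipschitz in mean square as a function of $(x/\sqrt N,e_1,\dots,e_j)$, with a constant of the same order.

Apply Dudley's entropy bound and Gaussian concentration on the balls of radii $2^n\sqrt N$. With probability tending to one,

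$$\|\nabla^jV(x)\|\le C\,N^{1-j/2}\sqrt{\log(2+|x|^2/N)}\qquad\text{for all }x,$$

where the norm is that of a multilinear form. Also $|\int_s^t\eta|^2/N\to2T|t-s|$ in probability, uniformly on bounded intervals.

By Gronwall's lemma, the trajectory and its Euler approximation $x_0,\dots,x_n$ with step $\epsilon$ stay in a ball of radius $C\sqrt N$. In this ball the Hessian is bounded, and is Lipschitz with constant $C/\sqrt N$. So, with probability tending to one, the Euler scheme approximates $\phi/\sqrt N$ within $C\sqrt\epsilon$. The time ordered products

$$J_{ml}=\prod_{l\le i<m}\big(1-\epsilon\mu-\epsilon\nabla^2V(x_i)\big)$$

approximate $J$ in operator norm to the same accuracy. It suffices to prove the discrete form of (1) at fixed $\epsilon$.

**The Hessians along the path.** Condition on $x_0$ and on the noise, and reveal $\nabla V(x_0),\dots,\nabla V(x_{n-1})$ in turn. Each point is determined by what has been revealed before it. The conditional law of $V$ is therefore the one obtained by treating the points as deterministic.

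Let $S$ be the span of $x_0,\dots,x_n$, and put $\Sigma_{ij}=-4f''(|x_i-x_j|^2/N)$. For deterministic points and directions in $S^\perp$, differentiating the covariance gives

$$\overline{\partial_a\partial_bV(x_i)\,\partial_c\partial_dV(x_j)}=\frac{\Sigma_{ij}}N\,(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}+\delta_{ab}\delta_{cd}).$$

The covariance of $\partial_a\partial_bV(x_i)$ with $\nabla V(x_j)$ is proportional to $\delta_{ab}$. So the traceless parts $G_i$ of the $S^\perp$ blocks of the Hessians are unaffected by the conditioning. They are the traceless parts of jointly Gaussian GOE matrices, with off diagonal covariance $\Sigma_{ij}/N$.

We can thus write

$$\nabla^2V(x_i)=d_i+G_i+E_i .$$

On the event above, the $d_i$ are bounded scalars, and the $E_i$ have bounded norm and rank $O(n)$. The $E_i$ change normalized traces by $O(1/N)$.

**Summation of the ladder.** By Voiculescu's theorem [15], the normalized trace of a word in the $G_i$ is, up to $o(1)$ in probability, a sum over its noncrossing pairings. Each pair $(i,j)$ has weight $\Sigma_{ij}$. The error is uniform over bounded covariances, since the $G_i$ are bounded linear combinations of $n+1$ independent matrices. The $d_i$ enter only as bounded coefficients of finitely many words.

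Let $l$ be the index of $t_w$, and set

$$r_{mi}=\frac1N{\rm tr}\,J_{mi},\qquad K_{mm'}=\frac1N{\rm tr}\,J_{ml}J_{m'l}^{\,T}.$$

In the expansion of $K_{mm'}$, call a pair a rung if it joins the two factors. The pairings without a rung sum to $r_{ml}\,r_{m'l}$.

In the other pairings the rungs are nested. Let $(i,j)$ be the outermost one. The letters inside it sum to $K_{ij}$. Those outside it are paired within their own factor, and sum to $r_{m,i+1}\,r_{m',j+1}$. Hence

$$K_{mm'}=r_{ml}\,r_{m'l}+\epsilon^2\sum_{l\le i<m}\ \sum_{l\le j<m'}r_{m,i+1}\,r_{m',j+1}\,\Sigma_{ij}\,K_{ij}+o(1).$$

Letting $N\to\infty$ and then $\epsilon\to0$ gives (1). ∎
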